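# On the Optimal Complexity of Minimizing Convex Finite Sums with Hidden Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an average of $n$ $L$-smooth, $\mu$-strongly convex functions, accessed through an oracle that evaluates a random one of them at two points and hides its index. Arjevani, Daniely, Jegelka and Lin proved complexity bounds of $\tilde O((n^2+n\sqrt{L/\mu})\log(1/\epsilon))$ for $\mu>0$ and $\tilde O(n^2+n\sqrt{L/\epsilon})$ for $\mu=0$, and suspected that the factor $n\sqrt{L/\mu}$ is necessary. We show that it is not. With high probability, $\tilde O(n^2+(n+\sqrt{nL/\mu})\log(1/\epsilon))$ and $\tilde O(n^2+\sqrt{nL/\epsilon})$ calls suffice, respectively. For the expected error, we determine the complexity up to logarithmic factors: it is $\tilde\Theta((n^2+\sqrt{nL/\mu})\log(1/\epsilon))$ and $\tilde\Theta(n^2+\sqrt{nL/\epsilon})$. We also answer their question on single-point oracles, reducing the coefficient of $\log(1/\epsilon)$ from $n^2\sqrt{L/\mu}$ to $n+\sqrt{nL/\mu}$.

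## 1 Introduction

A basic problem in statistical learning is the minimization of a finite sum
$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
whose individual functions are $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. For $\mu>0$ we write $\kappa=L/\mu$. The cost of a method is the number of oracle calls it makes before reaching an $\epsilon$-optimal point.

An *incremental* oracle lets the method choose the function it examines, and then $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ calls suffice [AZ17]. A *stochastic* oracle picks the function at random and withholds its index. It is strictly weaker: $\Omega(n^2)$ calls may be needed just to learn how often a repeated function occurs in the sum [Arj17].

**Two-point oracles.** Suppose the sampled function can be evaluated at two points. The best bounds known to us are those of Arjevani, Daniely, Jegelka and Lin [ADJL20, Theorem 3]:
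$$\tilde O\big((n^2+n\sqrt\kappa)\log(1/\epsilon)\big)\quad\text{and}\quad\tilde O\big(n^2+n\sqrt{L/\epsilon}\big),\tag{2}$$
for $\mu>0$ and $\mu=0$, with high probability. Here the missing indices affect both the initial cost and the rate of convergence. *Must the rate suffer, or can the price of the missing indices be paid just once?*

We show that it can be paid once, improving (2) to
$$\tilde O\big(n^2+(n+\sqrt{n\kappa})\log(1/\epsilon)\big)\quad\text{and}\quad\tilde O\big(n^2+\sqrt{nL/\epsilon}\big).\tag{3}$$
Up to logarithms, the coefficient of $\log(1/\epsilon)$ drops by a factor of at least $\sqrt n$ for every $\kappa$.

**Single-point oracles.** With one point per call, the gradient differences used by SVRG cannot be formed. The bound in [ADJL20] becomes $\tilde O(n^2\sqrt\kappa\log(1/\epsilon))$, and that paper asks whether a better exponential rate is possible. We obtain the incremental rate here too, after a larger initial cost.

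Our results are the following.

- We prove (3), which refutes the suggestion in [ADJL20] that $n\sqrt\kappa$ is tight (Theorem 2).
- We show that expected error $\epsilon$ requires $\Omega(n^2\log(1/\epsilon))$ calls (Theorem 1). We then obtain matching bounds, up to logarithmic factors, for the expected error under two-point oracles (Theorem 3).
- For single-point oracles, we prove a high-probability bound of $\tilde O(n^2\sqrt\kappa+(n+\sqrt{n\kappa})\log(1/\epsilon))$ (Theorem 4).

Section 2 fixes the model, and Section 3 discusses earlier methods. Section 4 introduces an estimator that counts only rare gradients exactly. Section 5 builds the algorithms from it. The longer calculations appear in Section 7.

## 2 Setup

**Function classes.** Throughout, $n\ge2$ and the dimension is arbitrary. For $\mu>0$, we are given $w_0$ and $\Delta\ge F(w_0)-F^*$, and we assume $\epsilon\le\Delta/2$. For $\mu=0$, we are given $R_0\ge\|w_0-w^*\|$ for some minimizer $w^*$. These quantities are suppressed in (2) and (3). The parameters $n,L,\mu$ are known, and $\mu>0$ unless stated otherwise.

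Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. We use two standard inequalities. If $h$ is convex and $\ell$-smooth, then
$$\|\nabla h(x)-\nabla h(y)\|^2\le2\ell D_h(x,y).\tag{4}$$
If $q,h$ are convex, $h$ is differentiable, and $z$ minimizes $q+h$ over a convex set $\mathcal X$, then
$$(q+h)(z)+D_h(x,z)\le(q+h)(x)\qquad\text{for all }x\in\mathcal X.\tag{5}$$
We set $g_i^*=\nabla f_i(w^*)$ and measure progress by
$$G(w):=\langle\nabla F(w),w-w^*\rangle=F(w)-F^*+D_F(w^*,w),\tag{6}$$
which lies between $\mu\|w-w^*\|^2$ and $L\|w-w^*\|^2$.

**Oracle classes.** The stochastic first-order oracle of [ADJL20] receives $B$ points, draws a fresh uniform $i\in[n]$, and returns the values and gradients of $f_i$ at those points. It does not return $i$. Our algorithms use only the gradients. The incremental oracle receives $i$ and one point, so $B$ incremental calls simulate one stochastic call.

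**Minimax oracle complexity.** Let $\mathfrak M_B(\epsilon)$ be the least $k$ such that some algorithm making at most $k$ stochastic calls has expected error at most $\epsilon$ on every instance. For $\delta\le1/2$, define $\mathfrak M_B(\epsilon,\delta)$ by requiring instead that the error exceed $\epsilon$ with probability less than $\delta$. For $\mu=0$ we write $\mathfrak M^0_B$.

**Lower oracle complexity bounds.** Incremental lower bounds transfer by the simulation above. We use those recorded for the present setting in [ADJL20, Fact 1], with the parameter ranges of [WS16, Theorems 7 and 8 and the subsequent remark].

**Fact 1.** *Fix $B$. If $\kappa>161n$ and $\Delta>60\epsilon\sqrt{\kappa/n}$, then*
$$\mathfrak M_B(\epsilon)=\Omega\Big(\sqrt{n\kappa}\,\log\big(\tfrac\Delta\epsilon\sqrt{n/\kappa}\big)\Big).$$
*If $\epsilon<LR_0^2/128$, then $\mathfrak M_B^0(\epsilon)=\Omega\big(\sqrt{nLR_0^2/\epsilon}\big)$.*

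## 3 Approaches for Minimizing Finite Sums Without Indices

SVRG [JZ13] and its accelerated variants [LMH15, AZ17, ZSC18] need a full gradient at each reference point. The quantized estimator of [ADJL20] supplies one without indices, by drawing $\tilde O(n^2)$ gradients and rounding their frequencies to multiples of $1/n$. The resulting method behaves as if the sum had $n^2$ terms, which explains (2). Acceleration from single gradients, without reference points, is known for least squares [JKK+18], but that analysis relies on the quadratic structure.

One might hope to identify the functions once and then recognize them. However, two functions may agree on one region and differ on another, so each new point can pose a new counting problem. Even a single counting problem has the following cost.

**Theorem 1.** *For every $B$,*
$$\mathfrak M_B(\epsilon,\delta)\ge\tfrac29n^2\log\tfrac1{4\delta}\qquad\text{and}\qquad\mathfrak M_B(\epsilon)\ge\tfrac29n^2\log\tfrac\Delta{4\epsilon}.$$

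The proof (Section 7.1) combines the biased-coin construction of [Arj17] with a testing inequality suited to small error probabilities.

Our method never learns the full gradient at most of its reference points. It draws only $\tilde O(n)$ gradients there, and uses them to build a penalty against moving in directions on which they disagree. The penalty absorbs the remaining noise, and convexity shows that it is small at $w^*$.

Several ingredients are borrowed. The momentum is that of Katyusha [AZ17], in the simplified form of [ZSC18], and geometric epoch lengths come from [LJ17]. The penalty is built from the hyperbolic entropy of [GHS20] and is analyzed by the local-norm argument familiar from online learning. We also use a Bregman proximal term [CZ92] and, for $B=1$, a min-max step of the kind used in multiobjective optimization [FS00, TFY22].

## 4 An Estimator with Partial Quantization

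For a sufficiently large absolute constant $C_0$, set
$$\Gamma=\big(C_0\,n\kappa\log_2(\Delta/\epsilon)/\delta\big)^2,\qquad\Lambda=\log\Gamma.\tag{7}$$
In particular, $\Gamma\ge2^{15}n\kappa$.

A partition $\mathcal C$ of $[n]$ is *readable* at $x$ if its cell sizes are known and the cell of $i$ is a known function of $\nabla f_i(x)$. The trivial partition is always readable. A *class* at $x$ is a maximal set of indices with the same gradient at $x$. Each class lies within one cell of a readable partition.

Given such a partition, a *census at $x$ with budget $b\ge1$* makes $m=\lceil2000nb\Lambda\rceil$ calls at $x$. If class $A$ appears $Z_A$ times, put $\hat n_A=nZ_A/m$. Call $A$ *small* if $\hat n_A\le3b$, and *large* otherwise. The census returns a refinement $\mathcal P$ of $\mathcal C$. Each small class is a cell of $\mathcal P$, and the large classes within each cell of $\mathcal C$ are merged into one cell, called a *pool*. The census is *good* if
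$$\big|\hat n_A-|A|\big|\le\tfrac1{17}\sqrt{|A|/b}\qquad\text{for every class }A.\tag{8}$$

**Lemma 1.** *A census is good with probability at least $1-1/\Gamma$. In a good census, every class is observed, every large class has more than $2b$ members, and all cell sizes of $\mathcal P$ can be computed exactly.*

**Proof.** Apply the multiplicative Chernoff bound to $Z_A$, with mean $m|A|/n$ and relative deviation $1/(17\sqrt{|A|b})$. Condition (8) fails for $A$ with probability at most $2e^{-m/(867nb)}\le2\Gamma^{-2}$, and there are at most $n$ classes.

Under (8), $\hat n_A/|A|\in[16/17,18/17]$. Hence every class is observed, large classes have $|A|>2b$, and small classes have $|A|<4b$. For a small class the error in (8) is below $1/2$, so rounding recovers $|A|$. The size of each pool follows by subtraction from the size of its cell in $\mathcal C$. ∎

For $b=n$ there are no pools, and we recover the estimator of [ADJL20]. To describe when a smaller budget suffices, call $\mathcal C$ *$(b,r)$-tight* if all but at most $b$ indices can be declared *regular* so that
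$$\|g_i^*-g_j^*\|\le r\quad\text{whenever $i,j$ are regular and share a cell.}$$
For functions $\phi_1,\dots,\phi_n$ and a partition $\mathcal P$, let $P(i)$ be the cell of $i$, and define the *spread*
$$V(y)=\min_{c\in\mathbb R^{\mathcal P}}\frac1n\sum_{i=1}^n\big|\langle\nabla\phi_i(y),y-w^*\rangle-c_{P(i)}\big|.\tag{9}$$
The spread will be the price of not distinguishing indices within a cell. The next lemma bounds it with no factor of $n$ or $\kappa$.

**Lemma 2.** *Let $\mathcal C$ be $(b,r)$-tight, and let $\mathcal P$ come from a good census at $w$ with budget $b$. Let $\phi_i=f_i+\gamma D_{f_i}(\cdot,w)$ with $\gamma\in[0,1]$. Then, for every $y$,*
$$V(y)\le4\big[D_F(w^*,y)+D_F(y,w)+D_F(w^*,w)\big]+2G(y)+r\|y-w^*\|.$$
*For $y=w$, the bracketed term may be omitted.*

**Proof.** Put $v=y-w^*$ and
$$T_i=\langle\nabla f_i(y)-\nabla f_i(w),v\rangle,\qquad U_i=\langle\nabla f_i(y)-g_i^*,v\rangle.$$
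The $U_i$ are nonnegative by convexity, and their average is $G(y)$. Also,
$$\langle\nabla\phi_i(y),v\rangle=(1+\gamma)T_i+\langle\nabla f_i(w),v\rangle.$$
On a small class the last term is constant, and we take it as $c_P$.

More than half of the members of a large class are regular. We can therefore map each member $i$ to a regular member $j=\pi(i)$ of the same class, using no $j$ more than twice. Then
$$\langle\nabla f_i(w),v\rangle=\langle\nabla f_j(w),v\rangle=U_j-T_j+\langle g_j^*,v\rangle.$$
For a pool $P$, take $c_P=\langle g_{j_0}^*,v\rangle$ with any regular $j_0\in P$. The $i$th summand of (9) is then at most $2|T_i|+|T_j|+U_j+r\|v\|$. Averaging over all indices gives
$$V(y)\le\frac4n\sum_i|T_i|+2G(y)+r\|v\|.$$
Finally, $T_i=D_{f_i}(w^*,y)+D_{f_i}(y,w)-D_{f_i}(w^*,w)$, where all three divergences are nonnegative. If $y=w$, then $T_i=0$. ∎

## 5 Application to Stochastic Oracles

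We first show how to approach $w^*$ when a tight partition is available. We then maintain such partitions at a total counting cost of $\tilde O(n^2)$.

A *batch* is either a census or the sample in line 1 of Algorithm 1 below. Each batch is good with probability at least $1-1/\Gamma$, given the past. Lemmas 3–7 concern the *ideal run*, in which each batch is drawn conditionally on being good and all other draws are unchanged. We return to the actual run in the proof of Theorem 2.

**An epoch without a full gradient.** Let $\mathcal X$ be a closed ball of radius $R$ containing $w^*$. Set
$$r=\frac{LR}{\Gamma^6},\quad\nu=rR,\quad\eta=\frac{2^{-18}}\Lambda,\quad\beta=\frac{4n}\eta,\quad p=\frac\eta\beta,\quad\tau=\frac12\min\Big\{1,\frac1{\sqrt{p\kappa}}\Big\},\tag{10}$$
and let
$$\rho(s)=s\operatorname{arsinh}(s/\nu)-\sqrt{s^2+\nu^2}+\nu.$$
Let $\phi_1,\dots,\phi_n$ be convex and $2L$-smooth, with average $\Phi$, and let $\mathcal P$ be a partition with known cell sizes. A *labeled call* at $x\in\mathcal X$ returns $\nabla\phi_i(x)$ and the label $P(i)$ for a uniform $i$.

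> **Algorithm 1: one epoch, with input $y,z\in\mathcal X$**
>
> 1. Make $m=\lceil16n\Lambda\rceil$ labeled calls at $y$, obtaining $(g_1,P_1),\dots,(g_m,P_m)$.
> 2. Let $\bar g_P$ be the mean of the $g_j$ with label $P$. Set
> $$\bar g=\sum_{P\in\mathcal P}\frac{|P|}n\bar g_P,\qquad\psi(x)=\frac1m\sum_{j=1}^m\rho\big(\langle g_j-\bar g_{P_j},x-y\rangle\big),$$
> and $W(x,x')=4L\tau\|x-x'\|^2+\beta D_\psi(x,x')$.
> 3. Set $z_0=\arg\min_{x\in\mathcal X}\{4L\tau\|x-z\|^2+\beta\psi(x)\}$. Draw $N\ge1$ with $\mathbb P(N=t)=p(1-p)^{t-1}$.
> 4. For $t=0,\dots,N-1$, make a labeled call at $x_t=(1-\tau)y+\tau z_t$, and set
> $$v_t=\nabla\phi_{i_t}(x_t)-\bar g_{P(i_t)}+\bar g,\qquad z_{t+1}=\arg\min_{x\in\mathcal X}\{\langle v_t,x\rangle+\eta\psi(x)+W(x,z_t)\}.$$
> 5. Return $y^+=(1-\tau)y+\tau z_N$ and $z^+=z_N$.

The minimizations involve only known convex functions and require no oracle calls. Let $\lambda_i$ be the unobserved frequency of index $i$ in line 1. This batch is *good* if every $\lambda_i$ lies in $[1/(2n),2/n]$. By Chernoff's bound, this fails with probability at most $2ne^{-m/(8n)}\le1/\Gamma$.

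The epoch satisfies the usual accelerated inequality, with an error governed by the spread (proof in Section 7.2).

**Lemma 3.** *Algorithm 1 satisfies*
$$\begin{aligned}&\mathbb E\Big[\Phi(y^+)+\frac\tau2D_\Phi(w^*,y^+)+4pL\tau^2\|z^+-w^*\|^2\Big]\\&\quad\le(1-\tau)\Phi(y)+\tau\Phi(w^*)+4pL\tau^2\|z-w^*\|^2+2\tau\eta\Big(4V(y)\operatorname{arsinh}\frac{8nV(y)}\nu+\nu\Big).\end{aligned}$$

**Phases and attempts.** Let $\mathcal C$ be readable at every point of $\mathcal X$. A *phase* with budget $b\ge0$, started at $w\in\mathcal X$, uses $\phi_i=f_i+\gamma D_{f_i}(\cdot,w)$ and implements labeled calls as follows.

- If $b\ge1$, take $\gamma=1/32$ and obtain $\mathcal P$ from a census at $w$ with budget $b$. A two-point call at $(x,w)$ gives $\nabla\phi_i(x)=(1+\gamma)\nabla f_i(x)-\gamma\nabla f_i(w)$. The second gradient determines the label.
- If $b=0$, take $\gamma=0$ and $\mathcal P=\mathcal C$. A single-point call gives both the gradient and the label.

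The phase runs $S=\lceil32/\tau\rceil$ consecutive epochs from $y=z=w$, and returns one of their $S$ outputs $y^+$, chosen uniformly. An *attempt* with budget $b$ consists of $J=\lceil10\Lambda\rceil$ consecutive phases, starting at the center of $\mathcal X$. Lemmas 2 and 3 yield the following (proof in Section 7.3).

**Lemma 4.** *If $\mathcal C$ is $(b,r)$-tight, an attempt with budget $b$ returns $w'$ with $\|w'-w^*\|\le R/\Gamma^2$ with probability at least $1-1/\Gamma$.*

**Maintaining the partition.** A *valid state* of radius $R$ is a center $w$ and a multiset of $n$ vectors which, in some unknown order $\hat g_1,\dots,\hat g_n$, satisfy
$$\|w-w^*\|\le R,\qquad\|\hat g_i-g_i^*\|\le LR\quad\text{for all }i.\tag{11}$$
Let $\mathcal X$ be the ball of radius $R$ about $w$. Join $i$ and $j$ when $\|\hat g_i-\hat g_j\|\le6LR$, and let $\mathcal C$ consist of the connected components. Their sizes are determined by the multiset. For $x\in\mathcal X$ we have $\|\nabla f_i(x)-\hat g_i\|\le3LR$, so any $\hat g_j$ nearest to $\nabla f_i(x)$ belongs to the component of $i$. Thus $\mathcal C$ is readable throughout $\mathcal X$.

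The required budget is unknown, so we test each candidate $w'\in\mathcal X$. Put $\theta=\mu R/(4\Gamma)$. The *test* with budget $b$ takes a census at $w'$ with budget $\max\{b,1\}$. It forms a new multiset containing, for each resulting cell $P$, exactly $|P|$ copies of one gradient observed in $P$. It accepts if the gradients observed in each cell have diameter at most $\theta$ and the new multiset has a mean of norm at most $2\theta$.

**Lemma 5.** *If the test accepts, then $w'$ and the new multiset form a valid state of radius $R/\Gamma$. If $\mathcal C$ is $(b,r)$-tight and $\|w'-w^*\|\le R/\Gamma^2$, then the test accepts.*

**Proof.** Every class is observed, so the diameter condition puts the new $\hat g_i$ within $\theta$ of $\nabla f_i(w')$ for every $i$. On acceptance, $\|\nabla F(w')\|\le3\theta$, and hence $\|w'-w^*\|\le3R/(4\Gamma)$. It follows that $\|\hat g_i-g_i^*\|\le\theta+3LR/(4\Gamma)\le LR/\Gamma$.

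For the second claim, we have $L\|w'-w^*\|\le\theta/4$ and $r\le\theta/2$. Every large class contains a regular index, so the gradients in a pool have diameter at most $r+2L\|w'-w^*\|\le\theta$. Small classes have diameter zero. The new mean has norm at most $\theta+\|\nabla F(w')\|\le2\theta$. ∎

A *stage* makes and tests attempts until one is accepted, and then moves to the new state. We start from $w_0$, the radius $R_0=\sqrt{2\Delta/\mu}$, and the multiset $\{\nabla f_i(w_0)\}$, obtained from a census with budget $n$ and the trivial partition. This state is valid. Stage $k\ge0$ then has radius $R_k=R_0\Gamma^{-k}$, tolerance $r_k=LR_k\Gamma^{-6}$, and a partition $\mathcal C_k$.

One stage may need a budget of order $n$. The next lemma shows that all stages together need little more. Its proof is the familiar argument of charging the smaller part of a split.

**Lemma 6.** *There are integers $0\le b_k\le n$, independent of the randomness of the run, such that $\mathcal C_k$ is $(b_k,r_k)$-tight and $\sum_kb_k\le7n\log_2n$.*

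**Proof.** Let $\mathcal Q_k$ be the partition into components of the graph joining $i,j$ when $\|g_i^*-g_j^*\|\le8LR_k$. Then $\mathcal Q_{k+1}$ refines $\mathcal Q_k$, and by (11), so does $\mathcal C_k$. Let $q_k(i)$ be the size of the cell of $i$ in $\mathcal Q_k$. Declare $i$ regular at stage $k$ if $q_{k+7}(i)>q_k(i)/2$, and let $b_k$ count the other indices.

Suppose regular indices $i,j$ share a cell of $\mathcal C_k$. Their cells in $\mathcal Q_{k+7}$ each occupy more than half of the same cell of $\mathcal Q_k$, so they coincide. Hence $\|g_i^*-g_j^*\|\le8nLR_{k+7}\le r_k$.

For fixed $i$ and a fixed residue of $k$ modulo $7$, the size $q_k(i)$ can halve at most $\log_2n$ times. Summing over indices and residues proves the bound. ∎

**Two-point oracle.** In each stage, we try the budgets $b=1,2,4,\dots$, up to the first power of two that is at least $n$. We return the center after $K=\lceil\log(\Delta/\epsilon)/\Lambda\rceil$ stages.

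**Theorem 2.** *For $B\ge2$,*
$$\mathfrak M_B(\epsilon,\delta)=\tilde O\Big(n^2+(n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big),$$
*where $\tilde O$ hides a fixed power of $\Lambda=O\big(\log(n\kappa\log_2(\Delta/\epsilon)/\delta)\big)$. For $\epsilon\le LR_0^2/2$,*
$$\mathfrak M_B^0(\epsilon,\delta)=\tilde O\Big(n^2+\sqrt{nLR_0^2/\epsilon}\Big),$$
*where $\tilde O$ hides a fixed power of $\log(nLR_0^2/(\epsilon\delta))$.*

**Proof.** In the ideal run, all states are valid by Lemma 5. If $K$ stages are completed, the error is at most $LR_K^2/2=\kappa\Delta\Gamma^{-2K}\le\epsilon$.

By Lemmas 4–6, except with probability $1/\Gamma$, stage $k$ ends no later than the first budget that is at least $b_k$. Its budgets then sum to at most $4\max\{b_k,1\}$. Each epoch has $N\le\lceil\Lambda/p\rceil$ except with probability $1/\Gamma$.

Suppose none of these exceptions occurs. Since $1/p=O(n\Lambda^2)$ and $S=O(1+\sqrt{p\kappa})$, an attempt and its test cost
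$$O(JS\Lambda/p+Jnb\Lambda)=O\big(\Lambda^4(n+\sqrt{n\kappa})+nb\Lambda^2\big).$$
There are $O(\log n)$ attempts per stage. By Lemma 6, the total cost, including initialization, is
$$O\big(n^2\Lambda^3+K\Lambda^5(n+\sqrt{n\kappa})\big).\tag{12}$$

The actual algorithm halts and returns its current center if it would exceed (12), if a stage exhausts its budgets, or if a bad batch leaves an instruction undefined. Couple it with the ideal run so that the two agree until the first bad batch. The ideal run always has $O(K\sqrt\kappa\Lambda^2)$ batches and epochs. The total failure probability is therefore $O(K\sqrt\kappa\Lambda^2/\Gamma)$. By (7), this is below $\delta$ when $C_0$ is large enough.

For $\mu=0$, add $\frac\epsilon{2R_0^2}\|w-w_0\|^2$ to each $f_i$. The new sum has condition number $1+LR_0^2/\epsilon$ and initial gap at most $LR_0^2/2$. Any $\epsilon/2$-optimal point for it is $\epsilon$-optimal for $F$. ∎

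By Theorem 1, the term $n^2$ cannot remain additive when the error is measured in expectation. A restart scheme that recovers from failed stages attains the correct order under that criterion (proof in Section 7.4).

**Theorem 3.** *Fix $B\ge2$. For $\epsilon\le\Delta/(60\kappa)$, up to a fixed power of $\log(n\kappa)$,*
$$\mathfrak M_B(\epsilon)=\tilde\Theta\Big((n^2+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big).$$
*For $\epsilon<LR_0^2/128$, up to a fixed power of $\log(nLR_0^2/\epsilon)$,*
$$\mathfrak M_B^0(\epsilon)=\tilde\Theta\Big(n^2+\sqrt{nLR_0^2/\epsilon}\Big).$$

**Single-point oracle.** The second query point was used only in attempts with $b\ge1$. We replace these attempts by an accelerated method that takes a census at every iterate (proof in Section 7.5).

**Lemma 7.** *Let $\mathcal C$ be readable throughout $\mathcal X$, and let $b\ge1$. There is a procedure making $O(nb\sqrt\kappa\Lambda^2)$ single-point calls whose output $w'\in\mathcal X$ satisfies $\|w'-w^*\|\le R/\Gamma^2$ whenever $\mathcal C$ is $(b,r)$-tight.*

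**Theorem 4.** *With $\tilde O$ hiding a fixed power of $\Lambda$,*
$$\mathfrak M_1(\epsilon,\delta)=\tilde O\Big(n^2\sqrt\kappa+(n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big).$$

**Proof.** In each stage, first make and test an attempt with budget $0$. If it is rejected, run and test the procedure of Lemma 7 with $b=1,2,4,\dots$, as before.

In the ideal run, a stage with $b_k=0$ ends after its first attempt, except with probability $1/\Gamma$. A stage with $b_k\ge1$ needs at most $O(nb_k\sqrt\kappa\Lambda^2)$ further calls, by Lemmas 5 and 7. By Lemma 6, these further calls total $O(n^2\sqrt\kappa\Lambda^3)$. With epoch lengths bounded as before, the first attempts cost $O(K\Lambda^4(n+\sqrt{n\kappa}))$.

Cap the number of calls at the sum of these bounds. There are again $O(K\sqrt\kappa\Lambda^2)$ batches and epochs, so the coupling and union bound from Theorem 2 apply unchanged. ∎

## 6 Discussion and Future Work

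Under two-point oracles, hiding the indices adds $\tilde O(n^2)$ calls to the high-probability cost of accelerated incremental methods, and otherwise changes it only by logarithmic factors. For the expected error, the added cost is $\tilde\Theta(n^2\log(1/\epsilon))$, because even rare counting errors contribute to the expectation.

The single-point problem is not fully settled. Theorem 4 attains the incremental rate, but its initial cost is $n^2\sqrt\kappa$, whereas Theorem 1 forces only $n^2$. In particular, regularization does not turn it into an improvement for $\mu=0$. Whether this larger initial cost is necessary remains open.

Our results concern oracle calls. As in [ADJL20], gradients are compared for exact equality. In addition, each step solves an explicit convex subproblem, and we have not optimized constants or logarithmic factors. It would be useful to obtain the same bounds with inexpensive steps.

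## 7 Supplementary Material

### 7.1 Proof of Theorem 1

Let $d=1$, $w_0=0$, $a=\sqrt{2\Delta/\mu}$ and $k=\lfloor n/2\rfloor$. For bits $\sigma_i\in\{0,1\}$, set
$$f_i(w)=\tfrac\mu2w^2-\mu a(2n\sigma_i-2k-1)w.$$
The minimizer of $F$ is $-a$ if $\sum_i\sigma_i=k$, and $a$ if $\sum_i\sigma_i=k+1$. Both instances have initial gap $\Delta$. A nonnegative output on the first, or a negative output on the second, has error at least $\Delta$.

Each call can be simulated from the sampled bit. Since $q=k/n\in[1/3,1/2]$,
$$\mathrm{KL}\big(\mathrm{Ber}(q+1/n)\,\|\,\mathrm{Ber}(q)\big)\le\frac1{n^2q(1-q)}\le\frac9{2n^2}.$$
Any test between two laws with divergence at most $\alpha$ errs under one of them with probability at least $e^{-\alpha}/4$ [Tsy09, Theorem 2.2]. Thus, after $m$ calls, the error on one instance is at least $\Delta$ with probability at least $\frac14e^{-9m/(2n^2)}$. Both bounds follow. ∎

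### 7.2 Proof of Lemma 3

**A scalar inequality.** We have $\rho(s)=\sup_\alpha\{s\alpha-\nu(\cosh\alpha-1)\}$. Taking $\alpha=0,\pm1$ gives $\rho(s)\ge\max\{0,|s|-\nu\}$. Now write $s=\nu\sinh\alpha$. For $|\zeta|\le1$, conjugacy gives
$$\begin{aligned}\sup_{s'}\{\zeta(s'-s)-D_\rho(s',s)\}&=\nu\big[\cosh(\alpha+\zeta)-\cosh\alpha-\zeta\sinh\alpha\big]\\&\le\nu\cosh\alpha\,\big(e^{|\zeta|}-1-|\zeta|\big)\le\zeta^2\big(\rho(s)+2\nu\big),\end{aligned}\tag{13}$$
where the last step uses $\nu\cosh\alpha\le|s|+\nu$.

**One step.** Condition on the good batch, and put $a_i=\nabla\phi_i(y)-\bar g_{P(i)}$. Then
$$\psi(x)=\sum_i\lambda_i\,\rho(\langle a_i,x-y\rangle).$$
Regard line 4 as running forever, independently of $N$. Let $\mathbb E_t$ denote expectation over $i_t$ given the past, and let $u_t=z_{t+1}-z_t$. We have $x_{t+1}-x_t=\tau u_t$, and also
$$x_{t+1}-x_t=(1-\tau)(y-x_t)+\tau(w^*-x_t)+\tau(z_{t+1}-w^*).$$
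Since $\Phi$ is $2L$-smooth,
$$\begin{aligned}\Phi(x_{t+1})\le{}&(1-\tau)\big[\Phi(y)-D_\Phi(y,x_t)\big]+\tau\big[\Phi(w^*)-D_\Phi(w^*,x_t)\big]\\&+\tau\langle\nabla\Phi(x_t),z_{t+1}-w^*\rangle+L\tau^2\|u_t\|^2.\end{aligned}\tag{14}$$
The cell sizes are exact, so $\mathbb E_tv_t=\nabla\Phi(x_t)$. Consequently,
$$\mathbb E_t\langle\nabla\Phi(x_t),z_{t+1}-w^*\rangle=\mathbb E_t\langle v_t,z_{t+1}-w^*\rangle+\mathbb E_t\langle\nabla\Phi(x_t)-v_t,u_t\rangle.$$
For the first term, (5) with $h=W(\cdot,z_t)$ gives
$$\langle v_t,z_{t+1}-w^*\rangle\le\eta\psi(w^*)-\eta\psi(z_{t+1})+W(w^*,z_t)-W(w^*,z_{t+1})-W(z_{t+1},z_t).\tag{15}$$
For the second, put $\xi_i=1/n-\mathbf 1\{i=i_t\}$ and decompose
$$\nabla\Phi(x_t)-v_t=e_t+\sum_i\xi_ia_i,\qquad e_t=\sum_i\xi_i\big(\nabla\phi_i(x_t)-\nabla\phi_i(y)\big).$$
The vector $e_t$ is the usual SVRG noise. By (4), $\mathbb E_t\|e_t\|^2\le4LD_\Phi(y,x_t)$, so Young's inequality yields
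$$\mathbb E_t\langle e_t,u_t\rangle\le\frac1{2\tau}D_\Phi(y,x_t)+2L\tau\,\mathbb E_t\|u_t\|^2.\tag{16}$$

The remaining noise is absorbed by the penalty. For each $i$, apply (13) with
$$s=s_i:=\langle a_i,z_t-y\rangle,\qquad s'=\langle a_i,z_{t+1}-y\rangle,\qquad\zeta=\frac{\xi_i}{\beta\lambda_i}.$$
Here $|\zeta|\le1$ because $\beta\lambda_i\ge2/\eta$. Multiply by $\beta\lambda_i$, sum over $i$, and use $\mathbb E_t\xi_i^2\le1/n\le4n\lambda_i^2$. This gives
$$\mathbb E_t\Big[\Big\langle\sum_i\xi_ia_i,u_t\Big\rangle-\beta D_\psi(z_{t+1},z_t)\Big]\le\frac{4n}\beta\sum_i\lambda_i\big(\rho(s_i)+2\nu\big)=\eta\big(\psi(z_t)+2\nu\big).\tag{17}$$

Substitute (15)–(17) into (14). The coefficient of $\mathbb E_t\|u_t\|^2$ is $(1+2-4)L\tau^2<0$, and that of $D_\Phi(y,x_t)$ is $\frac12-(1-\tau)\le0$. With $Q_t=W(w^*,z_t)+\eta\psi(z_t)$, we obtain
$$\mathbb E_t\big[\Phi(x_{t+1})+\tau Q_{t+1}\big]+\tau D_\Phi(w^*,x_t)\le\tau Q_t+M,$$
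where $M=(1-\tau)\Phi(y)+\tau\Phi(w^*)+\tau\eta(\psi(w^*)+2\nu)$.

**Summing the steps.** Take expectations, multiply by $p(1-p)^t$, and sum over $t\ge0$. All terms are bounded because the iterates stay in $\mathcal X$. For a bounded sequence $X_t$ independent of $N$,
$$\sum_{t\ge0}p(1-p)^t\,\mathbb EX_{t+1}=\mathbb EX_N,\qquad\sum_{t\ge0}p(1-p)^t\,\mathbb EX_t=p\,\mathbb EX_0+(1-p)\mathbb EX_N.$$
Hence
$$\mathbb E\big[\Phi(x_N)+\tau(1-p)D_\Phi(w^*,x_N)+\tau pQ_N\big]\le\tau pQ_0+M.$$
Here $x_N=y^+$, $1-p\ge1/2$, and $Q_N\ge4L\tau\|z^+-w^*\|^2$. Applying (5) to line 3 and using $\eta\le\beta$ gives
$$Q_0\le4L\tau\|z-w^*\|^2+\beta\psi(w^*).$$
Since $p\beta=\eta$, the claimed inequality holds with last term $2\tau\eta(\psi(w^*)+\nu)$.

**The penalty at the minimizer.** Put $t_i=\langle\nabla\phi_i(y),y-w^*\rangle$, and let $c$ attain (9). The number $\langle a_i,y-w^*\rangle$ is $t_i$ minus the $\lambda$-weighted mean of the $t_j$ over $P(i)$. By the triangle inequality,
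$$\sum_i\lambda_i|\langle a_i,w^*-y\rangle|\le2\sum_i\lambda_i|t_i-c_{P(i)}|\le4V(y).$$
In particular, each $|\langle a_i,w^*-y\rangle|$ is at most $8nV(y)$. Since $\rho(s)\le|s|\operatorname{arsinh}(|s|/\nu)$, we conclude that $\psi(w^*)\le4V(y)\operatorname{arsinh}(8nV(y)/\nu)$. ∎

### 7.3 Proof of Lemma 4

Fix a phase started at $w$, and condition on its partition. The $\phi_i$ are convex and $2L$-smooth. Put
$$E(y)=\Phi(y)-F^*=F(y)-F^*+\gamma D_F(y,w),\qquad H(y)=D_F(w^*,y).$$
For all $y\in\mathcal X$,
$$V(y)\le128\big[E(y)+H(y)+H(w)+\nu\big].\tag{18}$$
For $b\ge1$, this follows from Lemma 2, (6), $\gamma=1/32$ and $r\|y-w^*\|\le2\nu$. For $b=0$, take $c_P=\langle g_j^*,y-w^*\rangle$ with any $j\in P$. The $i$th summand of (9) is then at most $\langle\nabla f_i(y)-g_i^*,y-w^*\rangle+2\nu$, so $V(y)\le G(y)+2\nu$.

By smoothness, the bracket in (18) is at most $8LR^2$. Therefore
$$\operatorname{arsinh}(8nV(y)/\nu)\le\log(1+2^{14}n\Gamma^6)\le7\Lambda.$$
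Since $2\eta(28\cdot128\Lambda+1)\le1/32$, the last term in Lemma 3 is at most $\tau/32$ times that bracket.

Let $E_s,H_s,Y_s$ be the expectations of $E(y)$, $H(y)$ and $4pL\tau^2\|z-w^*\|^2$ after $s$ epochs. We have $D_\Phi\ge D_F$ and $\Phi(w^*)-F^*\le H_0/32$. Lemma 3 thus gives
$$E_{s+1}+\frac\tau2H_{s+1}+Y_{s+1}\le(1-\tau)E_s+Y_s+\frac\tau{32}\big(E_s+H_s+2H_0+\nu\big).$$
All these quantities are nonnegative. Summing over $s=0,\dots,S-1$,
$$\frac\tau4\sum_{s=1}^S(E_s+H_s)\le E_0+H_0+Y_0+\frac{S\tau}{32}(2H_0+\nu).$$
Now $E_0+H_0=G(w)$, while $Y_0\le\mu\|w-w^*\|^2\le G(w)$ by the choice of $\tau$. Since $G\le E+H$ and $S\tau\ge32$, the output $w^+$ of the phase satisfies
$$\mathbb EG(w^+)\le\tfrac12G(w)+\tfrac18\nu.$$
After $J$ phases, $\mathbb EG(w')\le2^{-J}LR^2+\nu/4\le\nu$. By Markov's inequality,
$$\mathbb P\big(\|w'-w^*\|>R\Gamma^{-2}\big)\le\frac{\nu\Gamma^4}{\mu R^2}=\frac\kappa{\Gamma^2}\le\frac1\Gamma.\qquad∎$$

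### 7.4 Proof of Theorem 3

**Upper bound.** Define $\Gamma$ by (7), with $\delta=10^{-5}\kappa^{-4}$ and with $\log_2(\Delta/\epsilon)$ replaced by $1$. Maintain a pair $(w,R)$, initially $(w_0,\sqrt{2L\Delta}/\mu)$.

A *round* begins with a census of budget $n$ at $w$, using the trivial partition. If the mean of the resulting multiset has norm greater than $\mu R$, move to $(w,2R)$. Otherwise, run one two-point stage from this center, radius and multiset, and move to $(w',R/2)$. Cap the round at (12) with $K=1$, and leave the pair unchanged if the round halts. Each round costs $\tilde O(n^2+\sqrt{n\kappa})$ calls.

Put $\chi=\|\nabla F(w)\|/\mu$ and $\Psi=R+8\chi^2/R$, and use primes for their values after a round. If $\chi\le R$ and the census is good, the stage starts from a valid state. So, by the proof of Theorem 2, with probability at least $1-\delta$ one of the following holds.

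- $\chi>R$ and the radius doubles. With $t=\chi^2/R^2>1$, we get $\Psi'/\Psi=(2+4t)/(1+8t)\le2/3$.
- $\chi\le R$ and $\|w'-w^*\|\le R/\Gamma$. Then $\chi'\le R/10$, so $\Psi'\le R/2+16R/100\le2\Psi/3$.

In all cases, $R'\in[R/2,2R]$ and $\|w'-w\|\le R$. Hence $\chi'\le\chi+\kappa R$ and
$$\Psi'\le2R+16(\chi+\kappa R)^2/R\le34\kappa^2\Psi.$$
Conditionally on the past, therefore,
$$\mathbb E[\Psi'^2]\le\big(\tfrac49+34^2\kappa^4\delta\big)\Psi^2\le\tfrac12\Psi^2.$$
We always have $F(w)-F^*\le\mu\chi^2/2\le\mu\Psi^2/2$. Initially $\chi\le R$ by (4), so $\mu\Psi^2/2\le81\kappa\Delta$. Thus $\lceil\log_2(81\kappa\Delta/\epsilon)\rceil$ rounds suffice, for any $\epsilon\le\Delta/2$. The case $\mu=0$ follows by the regularization used in Theorem 2.

**Lower bound.** For $\epsilon\le\Delta/(60\kappa)$, the logarithms in Fact 1 and in the second bound of Theorem 1 are both at least $\frac12\log(\Delta/\epsilon)$. If $\kappa>161n$, combine the two bounds. Otherwise $\sqrt{n\kappa}=O(n)$, and Theorem 1 suffices.

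For $\mu=0$, the instances of Section 7.1 with curvature $L$ and $a=R_0$ require $\Omega(n^2)$ calls. Fact 1 supplies the other term. ∎

### 7.5 Proof of Lemma 7

**A confidence set.** Take a census at $x\in\mathcal X$ with budget $b$, and let $g_A$ be the gradient of class $A$. Let $\mathcal G_x$ consist of all vectors $\frac1n\sum_A\omega_Ag_A$ such that
$$|\omega_A-\hat n_A|\le\hat n_A/16\ \text{ for every class }A,\qquad\sum_{A\subseteq P}\omega_A=|P|\ \text{ for every }P\in\mathcal P.$$
Since $\hat n_A/|A|\in[16/17,18/17]$, the true sizes are feasible, so $\nabla F(x)\in\mathcal G_x$. Moreover, every feasible $\omega$ satisfies $\big|\omega_A-|A|\big|\le|A|/8$, and these errors sum to zero in each cell. By Lemma 2 with $y=w=x$ and $\gamma=0$, every $g\in\mathcal G_x$ therefore satisfies
$$|\langle g-\nabla F(x),x-w^*\rangle|\le\tfrac18V(x)\le\tfrac14\big(G(x)+\nu\big).$$
Write $e=F-F^*$ and $\sigma_x(v)=\max_{g\in\mathcal G_x}\langle g,v\rangle$. As $G\ge e$, we obtain
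$$\sigma_x(v)\ge\langle\nabla F(x),v\rangle\ \text{ for all }v,\qquad e(x)+\sigma_x(w^*-x)\le\tfrac14\big(e(x)+\nu\big).\tag{19}$$

**The iteration.** Let $\alpha=1/\sqrt{2\kappa}$. Starting from $y=z=w\in\mathcal X$, repeat
$$\begin{aligned}x&=(1-\alpha)y+\alpha z,\\z^+&=\arg\min_{v\in\mathcal X}\big\{\sigma_x(v-x)+L\alpha\|v-z\|^2\big\},\\y^+&=(1-\alpha)y+\alpha z^+.\end{aligned}$$
Put $u=z^+-z$. Smoothness and convexity, followed by (5) and (19), give
$$\begin{aligned}e(y^+)&\le(1-\alpha)e(y)+\alpha\big[e(x)+\langle\nabla F(x),z^+-x\rangle\big]+\tfrac{L\alpha^2}2\|u\|^2\\&\le(1-\alpha)e(y)+\tfrac\alpha4\big(e(x)+\nu\big)+L\alpha^2\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big)-\tfrac{L\alpha^2}2\|u\|^2.\end{aligned}$$
Smoothness and $\|\nabla F(y^+)\|^2\le2Le(y^+)$ also give $e(x)\le2e(y^+)+L\alpha^2\|u\|^2$. Substituting this and using $L\alpha^2=\mu/2$,
$$\big(1-\tfrac\alpha2\big)e(y^+)+\tfrac\mu2\|z^+-w^*\|^2\le(1-\alpha)e(y)+\tfrac\mu2\|z-w^*\|^2+\tfrac{\alpha\nu}4.$$
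Sum over $T=\lceil8/\alpha\rceil$ iterations. Since $\frac\mu2\|w-w^*\|^2\le e(w)$, the iterates satisfy
$$\frac\alpha2\sum_{t=1}^Te(y_t)\le2e(w)+\frac{T\alpha\nu}4.$$
Their average $\bar y$ thus has $e(\bar y)\le e(w)/2+\nu/2$.

Run this method $J$ times, starting at the center of $\mathcal X$ and restarting from the average each time. The final point satisfies $e(w')\le2^{-J}LR^2+\nu\le2\nu$, and hence
$$\|w'-w^*\|^2\le4\nu/\mu=4\kappa R^2\Gamma^{-6}\le R^2\Gamma^{-4}.$$
The procedure takes $JT=O(\sqrt\kappa\Lambda)$ censuses, each of $O(nb\Lambda)$ single-point calls. ∎
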